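# An Anchored Interior Projected-Like Subgradient Method for Mixed Variational Inequalities: Convergent Iterates and the Optimal Gap Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable mixed variational inequalities in $\mathbb R^n$ with a maximal monotone set-valued mapping, under a relative interior condition on the domains. We construct an interior subgradient method whose iterates and weighted averages converge to a specified solution. The gap of the averages is $O(l^{-1/2})$ on every test set lying at bounded induced distance from the starting point. The result covers all proximal distances admitted by Tang and Wang, and all strongly convex Bregman proximal distances that are finite on the feasible set. Neither the mapping nor the subgradients need be bounded on bounded sets. When the values used are bounded, the estimate is explicit and dimension-free. We also show that no prescribed step sequence gives the scheme of Tang and Wang both convergence and this worst-case order.

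## 1. Introduction

Consider a nonempty closed convex set $X\subset\mathbb R^n$, a mapping $F:\mathbb R^n\rightrightarrows\mathbb R^n$, and a proper lower semicontinuous convex function $f$. The mixed variational inequality (MVI) asks for $x^*\in X\cap\operatorname{dom}f$ and $u^*\in F(x^*)$ with
$$\langle u^*,x-x^*\rangle+f(x)-f(x^*)\ge0,\qquad\forall x\in X.\tag{1}$$
We write $S$ for the set of solutions $x^*$. The case $f=0$ is the set-valued variational inequality, and the case $F=0$ is nonsmooth convex minimization.

Auslender and Teboulle [2, 3] replaced the Euclidean projection by a map $p$, built from a proximal distance $d$, which keeps the iterates in the relative interior of $X$. Tang and Wang [1] carried this approach over to (MVI) through the scheme
$$x^{k+1}=p(\lambda_k(u^k+v^k),x^k),\quad u^k\in F(x^k),\ v^k\in\partial f(x^k),\qquad \bar z^l=\frac{\sum_{k\le l}\lambda_kx^k}{\sum_{k\le l}\lambda_k}.\tag{2}$$
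Here $\lambda_k=\theta_k\mu_k$, where $\mu_k$ is a normalizing factor, $\sum\theta_k=\infty$, and $\sum\theta_k^2<\infty$. They assume that $F$ is maximal monotone and that $F$ and $\partial f$ are bounded on bounded subsets of $\operatorname{ri}X$.

Their main result [1, Theorem 15] places the cluster points of $\{\bar z^l\}$ in $S$. Convergence of $\{\bar z^l\}$ is obtained, by Bruck's argument [4], only when the distance $H$ induced by $d$ is a multiple of the squared Euclidean distance. The iterates themselves need not converge. The gap estimate [1, Theorem 20] has order $1/\sum_{k\le l}\theta_k$, which square summability makes strictly worse than $l^{-1/2}$.

Other work improves either the estimate or the convergence.

* Mirror descent and dual averaging attain the gap order $l^{-1/2}$ for bounded monotone mappings [6–8]. Among dimension-free bounds this order is optimal [6]. A gap bound, however, does not make a sequence converge when there are several solutions.
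* Iterative Tikhonov regularization [9] selects a solution, but its known estimates lose in the order. In the Euclidean analysis of Kaushik and Yousefian [10], the gap is $O(l^{-b})$ and the error in the selection criterion is $O(l^{b-1/2})$, where $0<b<1/2$.
* Further results on the iterates require more of $F$ [5], require Lipschitz continuity [13], or concern minimization [11, 12].

There is also a geometric obstacle. Pauwels [14] showed that, for a continuous Legendre kernel on a compact convex set, the boundary continuity used in the standard convergence argument holds only on polytopes.

This raises the question whether one interior method can have both convergent iterates and the order $l^{-1/2}$, with a nonquadratic $H$ and a merely monotone set-valued $F$. We answer it affirmatively under Assumptions A and B below, which are weaker than the hypotheses of [1] (Theorems 12 and 15). We know of no earlier subgradient method with both guarantees in this setting. Our method modifies (2), and Proposition 17 shows that changing the sequence $\{\theta_k\}$ alone cannot suffice.

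Several ingredients have precedents. Our anchor sequence is an interior form of iterative regularization [9]. Mixing a reference point with a no-regret sequence, and doubling the weight of the latter when necessary, goes back to Even-Dar et al. [15]. The nonnegativity of regret at a solution is used for parameter adaptation in [16]. Controlling an unbounded monotone mapping through an interior ball is familiar from cutting-plane methods [17]. The main new step is Lemma 10: a single run can achieve the optimal gap order and remain close to any solution near which it starts, without knowing how near that solution is.

## 2. Preliminaries

We denote the Euclidean norm by $|\cdot|$ and fix an arbitrary norm $\|\cdot\|$. As in [1–3], $X=\bar C\cap V$, where $C$ is open and convex, $V$ is an affine subspace, and $X^\circ:=C\cap V\ne\emptyset$. Thus $X^\circ=\operatorname{ri}X$. With $E=V-V$, put
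$$\|g\|_*=\max\{\langle g,e\rangle:e\in E,\ \|e\|\le1\},\qquad \mu(g)=\frac1{\max\{1,\|g\|_*\}}.$$

**Definition 1** (see [1–3]). A function $d:\mathbb R^n\times\mathbb R^n\to[0,\infty]$ is a *proximal distance* with modulus $\sigma>0$ if, for every $y\in X^\circ$:

* (d₁) $d(\cdot,y)$ is proper, lower semicontinuous, convex, and $C^1$ on $X^\circ$, with $d(y,y)=0$ and $\nabla_1d(y,y)=0$;
* (d₂) $\operatorname{dom}d(\cdot,y)\subset\bar C$ and $\operatorname{dom}\partial_1d(\cdot,y)=C$;
* (d₃) $\langle\nabla_1d(x,y)-\nabla_1d(x',y),x-x'\rangle\ge\sigma\|x-x'\|^2$ for all $x,x'\in X^\circ$.

For $a\in X^\circ$ and $g\in\mathbb R^n$, the projected-like map
$$p(g,a)=\operatorname*{argmin}_{x\in V}\{\langle g,x\rangle+d(x,a)\}$$
is well defined and takes values in $X^\circ$ (see [1, Section 2] and [3, Proposition 2.1]). It satisfies $p(0,a)=a$ and
$$g+\nabla_1d(p(g,a),a)\in E^\perp.\tag{3}$$

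**Definition 2.** A function $H:X\times X^\circ\to[0,\infty)$ is *induced* by $d$ if $H(a,a)=0$ and
$$\langle\xi-b,\nabla_1d(b,a)\rangle\le H(\xi,a)-H(\xi,b),\qquad\forall a,b\in X^\circ,\ \xi\in X.\tag{4}$$

Throughout, $d$ is a proximal distance and $H$ is induced by $d$.

*Remark 3.* Every pair in the class $\mathcal F_+(\bar C)$ used in [1] has these properties. If a proximal distance has the Bregman form
$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$$
with $h$ finite on $X$, the three-point identity shows that it induces itself.

**Lemma 4.** *For $a\in X^\circ$, $\xi\in X$, and $g\in\mathbb R^n$:*

*(a) $H(\xi,a)\ge\frac\sigma4\|\xi-a\|^2$;*

*(b) $H(\xi,p(g,a))\le H(\xi,a)-\langle g,a-\xi\rangle+\sigma^{-1}\|g\|_*^2$.*

*Proof.* (a) Take $b=(a+\xi)/2\in X^\circ$ in (4). Since $\xi-b=b-a$, the left side is at least $\sigma\|b-a\|^2$ by (d₁) and (d₃).

(b) This is the basic inequality of [1, 2]. For $b=p(g,a)$, relations (d₃) and (3) give
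$$\sigma\|a-b\|^2\le\langle g,a-b\rangle\le\|g\|_*\|a-b\|,$$
so $\langle g,a-b\rangle\le\sigma^{-1}\|g\|_*^2$. By (3) and (4), $\langle g,b-\xi\rangle\le H(\xi,a)-H(\xi,b)$. Add these two inequalities. □

## 3. An Anchored Interior Projected-Like Subgradient Method

**Assumption A.**

* (A₁) $S\neq\emptyset$.
* (A₂) $F$ is maximal monotone and $X^\circ\subset\operatorname{ri}\operatorname{dom}F$.
* (A₃) $f$ is proper, lower semicontinuous, and convex, and $X^\circ\subset\operatorname{ri}\operatorname{dom}f$.

**Assumption B.** At least one of the following holds.

* (B₁) $H(\xi,a_k)\to0$ whenever $a_k\in X^\circ$ and $a_k\to\xi\in X$.
* (B₂) $d=H=D_h$, where $h$ is convex, differentiable on $C$, and finite on $X$.

*Remark 5.* A maximal monotone mapping has nonempty bounded values only at interior points of its domain [19, Chapter 12]. Hence Assumption A of [1] implies ours. Ours also admits, for example, $f(x)=-\sum_i\sqrt{x_i}$ on $\mathbb R^n_+$.

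Condition (B₁) is part of the definition of $\mathcal F_+(\bar C)$. Condition (B₂) adds kernels for which (B₁) fails by [14], such as $-\sqrt{1-|x|^2}$ on the unit ball in dimension $n\ge2$.

Fix a starting point $x^0\in X^\circ$ and define
$$\varphi(x)=\sqrt{1+|x-x^0|^2}-1\quad\text{under (B}_1),\qquad\varphi(x)=D_h(x,x^0)\quad\text{under (B}_2).$$
If both conditions hold, either choice is allowed. On $X$, the function $\varphi$ is finite, nonnegative, convex, and lower semicontinuous, and its sublevel sets are compact. In the second case, compactness follows from Lemma 4(a).

**Algorithm 6.** Choose any $\Omega>0$.

*Anchors.* Set $a^1=x^0$. Given $a^i$, take $q^i\in F(a^i)+\partial f(a^i)$ and set
$$\beta_i=\frac{\mu(q^i)}i,\qquad a^{i+1}=p\big(\beta_i(i^{1/3}q^i+\nabla\varphi(a^i)),\,a^i\big).\tag{5}$$

*The procedure* $\operatorname{Stage}(a,N)$. Set $\theta=\sqrt{\sigma\Omega/N}$, $y^1=x^0$, $w^1=a$, and $r_1=\tau_1=0$. For $k=1,\dots,N$, do the following.

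1. If $r_k+\theta\|w^k-y^k\|/\Omega\le1$, call the step *regular* and set
$$x^k=\frac{w^k+\tau_ky^k}{1+\tau_k},\qquad t_k=\frac{\tau_k^2}4.$$
Otherwise set $x^k=y^k$ and $t_k=0$.
2. Take $u^k\in F(x^k)$ and $v^k\in\partial f(x^k)$. With $g^k=u^k+v^k$, $\mu_k=\mu(g^k)$, and $\lambda_k=\theta\mu_k$, compute
$$y^{k+1}=p(\lambda_kg^k,y^k),\qquad w^{k+1}=p(t_k\lambda_kg^k,w^k).$$
3. Set
$$r_{k+1}=r_k+\frac{\lambda_k}\Omega\langle g^k,x^k-y^k\rangle,\qquad
\tau_{k+1}=\begin{cases}\tau_k,&r_{k+1}\le\tau_k,\\2r_{k+1},&r_{k+1}>\tau_k.\end{cases}$$

*Main iteration.* Run $\operatorname{Stage}(a^{\lceil2^{j/2}\rceil},2^j)$ for $j=0,1,2,\dots$. Number the resulting $x^k,g^k,\mu_k$ consecutively, so that stage $j$ supplies the indices $2^j\le k<2^{j+1}$. Put
$$s_l=\sum_{k=1}^l\mu_k,\qquad z^l=\frac1{s_l}\sum_{k=1}^l\mu_kx^k.$$

*Remark 7.* (i) All points generated lie in $X^\circ$. Including the anchors, the first $l$ iterations use at most $l+\sqrt l$ evaluations of $F+\partial f$ and at most $2l+\sqrt l$ evaluations of $p$. No values of $f$ are needed, and no constants depending on $F$ or $f$.

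(ii) The sequence $y^k$ takes the long steps that the optimal estimate requires, while $w^k$ takes short steps from the anchor. The number $r_k$ records the loss caused by evaluating at $x^k$ instead of $y^k$. The weight of $y^k$ is raised only when this loss exceeds $\tau_k$.

Assumption A is in force through Remark 16. Write
$$\mathcal G=\{(x,g):x\in X^\circ,\ g\in F(x)+\partial f(x)\},\qquad T=F+\partial f+N_X,$$
where $N_X$ is the normal cone, that is, the subdifferential of the indicator $\delta_X$. By (A₃) and [18, Theorems 23.4 and 23.8], $\partial f$ is nonempty on $X^\circ$ and $\partial f+N_X=\partial(f+\delta_X)$. The sum of two maximal monotone mappings is maximal monotone when the relative interiors of their domains meet [19, Corollary 12.44]. Hence $T$ is maximal monotone, and $S=T^{-1}(0)$ is closed and convex.

**Lemma 8.** *(a) A point $z\in X$ belongs to $S$ if and only if $\langle g,x-z\rangle\ge0$ for all $(x,g)\in\mathcal G$.*

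*(b) There are $\rho,K>0$ such that*
$$\rho\le\mu(g)\big[\langle g,x-x^0\rangle+K(1+\|x\|)\big],\qquad\forall(x,g)\in\mathcal G.$$

*Proof.* (a) Necessity follows from the monotonicity of $T$. For sufficiency, let $v\in T(\zeta)$ and $0<t<1$, and put
$$x_t=(1-t)\frac{z+\zeta}2+tx^0\in X^\circ.$$
Choose $(x_t,g_t)\in\mathcal G$ and fix $(x^0,g^0)\in\mathcal G$. The hypothesis and monotonicity give
$$\begin{aligned}0&=\Big\langle g_t,\tfrac{1-t}2(x_t-z)+\tfrac{1-t}2(x_t-\zeta)+t(x_t-x^0)\Big\rangle\\&\ge\tfrac{1-t}2\langle v,x_t-\zeta\rangle+t\langle g^0,x_t-x^0\rangle.\end{aligned}$$
Letting $t\downarrow0$ yields $\langle v,\zeta-z\rangle\ge0$. By maximality, $0\in T(z)$.

(b) Choose $\rho>0$ and finitely many $(\zeta_m,v_m)\in\mathcal G$ such that the convex hull of the $\zeta_m$ contains $\{x^0+e:e\in E,\|e\|\le\rho\}$. By monotonicity,
$$\rho\|g\|_*\le\max_m\langle g,\zeta_m-x^0\rangle\le\langle g,x-x^0\rangle+\max_m\langle v_m,\zeta_m-x\rangle.$$
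Add $\rho$, multiply by $\mu(g)$, and use $\mu(g)(1+\|g\|_*)\ge1$. □

Under Assumption B, let $x^*$ be a minimizer of $\varphi$ on $S$. One exists by compactness. We write $D_\varphi\ge0$ for the Bregman distance of $\varphi$.

**Lemma 9.** *Let Assumptions A and B hold.*

*(a) For each $\eta>0$ there is $c>0$ such that $a\in X^\circ$ and $H(x^*,a)\ge\eta$ imply $D_\varphi(x^*,a)\ge2c$.*

*(b) For each $c>0$ there are $\Lambda\ge0$ and $\xi\in X$ such that*
$$\varphi(x^*)-\varphi(x)\le c+\Lambda\langle g,x-\xi\rangle,\qquad\forall(x,g)\in\mathcal G.$$

*Proof.* (a) Under (B₂), $D_\varphi=H$. Under (B₁), write $\hat x=(1,x-x^0)\in\mathbb R^{n+1}$. A direct computation gives
$$D_\varphi(x,a)=\frac{|\hat x|}2\left|\frac{\hat x}{|\hat x|}-\frac{\hat a}{|\hat a|}\right|^2.$$
If $D_\varphi(x^*,a_k)\to0$, the corresponding unit vectors converge. Dividing them by their first coordinates shows that $a_k\to x^*$, so $H(x^*,a_k)\to0$. This proves (a).

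(b) The set $Y=\{x\in X:\varphi(x)\le\varphi(x^*)-c\}$ is compact and disjoint from $S$. If it is empty, take $\Lambda=0$. Otherwise, Lemma 8(a) and compactness provide finitely many $(\zeta_m,v_m)\in\mathcal G$ and $\delta>0$ such that the affine functions $\ell_m(x)=\langle v_m,x-\zeta_m\rangle$ satisfy $\max_m\ell_m>\delta$ on $Y$. Therefore
$$\inf\{\varphi(x):x\in X,\ \ell_m(x)\le\delta\text{ for all }m\}\ge\varphi(x^*)-c.$$
Since $\ell_m(x^*)\le0$, the points of $X^\circ$ near $x^*$ are strictly feasible. The multiplier theorem under Slater's condition [18, Theorem 28.2] gives $\alpha_m\ge0$ with
$$\varphi(x)+\sum_m\alpha_m(\ell_m(x)-\delta)\ge\varphi(x^*)-c,\qquad\forall x\in X.$$
For $(x,g)\in\mathcal G$, monotonicity gives $\ell_m(x)\le\langle g,x-\zeta_m\rangle$. Take $\Lambda=\sum\alpha_m$ and $\xi=\Lambda^{-1}\sum\alpha_m\zeta_m$, with $\xi$ arbitrary if $\Lambda=0$. □

The next lemma is the core of the analysis. Its indices are those of a single stage.

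**Lemma 10.** *Let Assumption A hold, and run $\operatorname{Stage}(a,N)$ with any $a\in X^\circ$.*

*(a) For all $m\le N$ and $\xi\in X$,*
$$\sum_{k=1}^m\lambda_k\langle g^k,x^k-\xi\rangle\le H(\xi,x^0)+2\Omega.$$

*(b) Let $\bar x\in S$, and put*
$$R=2+\frac{H(\bar x,x^0)}\Omega,\qquad\Delta=2\sqrt{\frac{R\Omega}\sigma},\qquad\varepsilon=4\Big(\frac{H(\bar x,a)}\Omega\Big)^{1/4}+8\sqrt{\frac RN}.$$
*If $\varepsilon\le1/2$, then $\|x^k-\bar x\|\le2\varepsilon\Delta$ for $k=1,\dots,N$.*

*Proof.* (a) Note that $\|\lambda_kg^k\|_*\le\theta$ and $\theta^2/\sigma=\Omega/N$. In a regular step $\|x^k-y^k\|\le\|w^k-y^k\|$, so
$$r_{k+1}\le r_k+\theta\|w^k-y^k\|/\Omega\le1.\tag{6}$$
In any other step $r_{k+1}=r_k$. Hence $r_k\le1$ throughout. Lemma 4(b) gives
$$H(\xi,y^{k+1})\le H(\xi,y^k)-\lambda_k\langle g^k,x^k-\xi\rangle+\Omega(r_{k+1}-r_k)+\Omega/N.$$
Summing, we obtain, for $0\le m\le N$,
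$$H(\xi,y^{m+1})+\sum_{k=1}^m\lambda_k\langle g^k,x^k-\xi\rangle\le H(\xi,x^0)+\Omega(1+r_{m+1}).\tag{7}$$
This proves (a).

(b) *Step 1: the long steps.* For $\xi=\bar x$, every summand in (7) is nonnegative by Lemma 8(a). Thus $0\le H(\bar x,y^k)\le\Omega(R-1+r_k)$. With $r_k\le1$ and Lemma 4(a), this yields
$$\|y^k-\bar x\|\le\Delta,\qquad-r_k\le R-1.\tag{8}$$

*Step 2: the short steps.* Put $Z_k=H(\bar x,w^k)/\Omega$. In a regular step,
$$w^k-\bar x=(x^k-\bar x)+\tau_k(x^k-y^k).$$
Lemma 8(a) then gives $\lambda_k\langle g^k,w^k-\bar x\rangle\ge\tau_k\Omega(r_{k+1}-r_k)$, and Lemma 4(b) gives
$$Z_{k+1}\le Z_k-\frac{\tau_k^3}4(r_{k+1}-r_k)+\frac{\tau_k^4}{16N}.\tag{9}$$
This also holds in the other steps, where $w^k$ and $r_k$ do not change.

The sequence $\tau_k$ is nondecreasing, and $r_k\le\tau_k$. Given $k\le N$, let $m$ be the first index with $\tau_m=\tau_k$. Then $r_m=\tau_k/2$, including when $m=1$. Summing (9) from $m$ to $k'-1$ gives
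$$Z_{k'}\le Z_m+\frac{\tau_k^3}{16}(3\tau_k-4r_{k'}),\qquad k'\in\{k,k+1\}.\tag{10}$$
If $\tau_{k+1}>\tau_k$, then $r_{k+1}>\tau_k$, and (10) gives
$$0\le Z_{k+1}\le Z_m-\tau_k^4/16.$$
By induction over the increases of $\tau$, every such first index $m$ satisfies $Z_m\le Z_1$. Consequently,
$$Z_k\le Z_1+\frac{\tau_k^3}{16}(3\tau_k-4r_k),\tag{11}$$
$$\tau_{k+1}>\tau_k\quad\Longrightarrow\quad\tau_k\le2Z_1^{1/4}.\tag{12}$$

*Step 3: the weight stays small.* We show by induction that $\tau_k\le\varepsilon$. This holds for $k=1$. Suppose that it holds for some $k\le N$. By (8) and (11),
$$Z_k\le(\varepsilon/4)^4+R\varepsilon^3/4\le R\varepsilon^2,$$
so $\|w^k-\bar x\|\le\varepsilon\Delta$. It follows that
$$\theta\|w^k-y^k\|/\Omega\le2\theta\Delta/\Omega=4\sqrt{R/N}\le\varepsilon/2.$$
Since $r_k\le\varepsilon\le1/2$, step $k$ is regular, and
$$\|x^k-\bar x\|\le\|w^k-\bar x\|+\tau_k\|y^k-\bar x\|\le2\varepsilon\Delta.$$
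Finally, either $\tau_{k+1}=\tau_k\le\varepsilon$, or (6) and (12) give
$$\tau_{k+1}=2r_{k+1}\le2\tau_k+8\sqrt{R/N}\le\varepsilon.$$
This closes the induction. □

Part (b) needs $H(\bar x,a)$ to be small, which is stronger than $a$ being near $\bar x$ when (B₁) fails. The anchors have this stronger property.

**Lemma 11.** *Under Assumptions A and B, $H(x^*,a^i)\to0$. In particular, the minimizer $x^*$ is unique.*

*Proof.* *Step 1: two recursions.* We have $\beta_i\le1/i$ and $\|\beta_ii^{1/3}q^i\|_*\le i^{-2/3}$. Under (B₁), $\nabla\varphi$ is bounded. Under (B₂), relations (3) and (5) give
$$\nabla\varphi(a^{i+1})-(1-\beta_i)\nabla\varphi(a^i)+\beta_ii^{1/3}q^i\in E^\perp,$$
so $\|\nabla\varphi(a^{i+1})\|_*\le\|\nabla\varphi(a^i)\|_*+i^{-2/3}$.

In both cases $\|\nabla\varphi(a^i)\|_*=O(i^{1/3})$, so the first argument of $p$ in (5) is $O(i^{-2/3})$ in $\|\cdot\|_*$. By Lemma 4(b), there is a constant $B$ such that, for all $\xi\in X$,
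$$\begin{aligned}H(\xi,a^{i+1})\le{}&H(\xi,a^i)-\beta_ii^{1/3}\langle q^i,a^i-\xi\rangle\\&-\beta_i\big[D_\varphi(\xi,a^i)+\varphi(a^i)-\varphi(\xi)\big]+Bi^{-4/3}.\end{aligned}\tag{13}$$
For $i\ge2$, put $P_i=H(x^*,a^i)$ and $Q_i(\xi)=(i-1)^{-1/3}H(\xi,a^i)$. Taking $\xi=x^*$ in (13) and using Lemma 8(a), we get
$$P_{i+1}\le P_i-\beta_i\big[D_\varphi(x^*,a^i)+\varphi(a^i)-\varphi(x^*)\big]+Bi^{-4/3}.\tag{14}$$
Next multiply (13) by $i^{-1/3}$. Since $D_\varphi\ge0$, $\varphi\ge0$, and $(1-1/i)^{1/3}\le1-\beta_i/3$,
$$Q_{i+1}(\xi)\le\Big(1-\frac{\beta_i}3\Big)Q_i(\xi)-\beta_i\langle q^i,a^i-\xi\rangle+(B+\varphi(\xi))i^{-4/3}.\tag{15}$$

*Step 2: $\sum\beta_i=\infty$.* Suppose not. Then $\{P_i\}$ is bounded by (14), and $\{a^i\}$ is bounded by Lemma 4(a). Lemma 8(b) and (15) with $\xi=x^0$ give a constant $K'$ such that
$$\frac\rho i\le\beta_i\langle q^i,a^i-x^0\rangle+K'\beta_i\le Q_i(x^0)-Q_{i+1}(x^0)+Bi^{-4/3}+K'\beta_i.$$
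The partial sums of the right side are bounded above, a contradiction.

*Step 3: the limit.* Fix $\eta>0$. Choose $c\in(0,\eta/6]$ as in Lemma 9(a), and then $\Lambda,\xi$ as in Lemma 9(b). Put $W_i=P_i+\Lambda Q_i(\xi)\ge0$. Adding $\Lambda$ times (15) to (14) gives, for a constant $B'$,
$$W_{i+1}\le W_i-\beta_i\Big[D_\varphi(x^*,a^i)+\frac{\Lambda Q_i(\xi)}3-c\Big]+B'i^{-4/3}.$$
The bracket is always at least $-c$. If $W_i\ge2\eta$, then $P_i\ge\eta$ or $\Lambda Q_i(\xi)\ge\eta$, and the bracket is at least $c$. By Step 2, it follows that $W_m<2\eta$ for infinitely many $m$.

For large $i$, let $m(i)\le i$ be the last such index. Then $m(i)\to\infty$ and
$$P_i\le W_i\le2\eta+\frac c{m(i)}+B'\sum_{s\ge m(i)}s^{-4/3}.$$
Thus $\limsup P_i\le2\eta$ for every $\eta>0$. By Lemma 4(a), $a^i\to x^*$. Since the anchors do not depend on the choice of $x^*$, this minimizer is unique. □

**Theorem 12.** *Let Assumptions A and B hold. For every $x^0\in X^\circ$ and $\Omega>0$, the sequences $\{x^k\}$ and $\{z^l\}$ of Algorithm 6 converge to the solution*
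$$x^*=\operatorname*{argmin}_{x\in S}\varphi(x).$$
*This is the Euclidean projection of $x^0$ onto $S$ for the first choice of $\varphi$, and its Bregman projection for the second. Moreover, $\inf_{l\ge1}s_l/l>0$.*

*Proof.* *Step 1.* Apply Lemma 10(b) to stage $j$ with $\bar x=x^*$. The numbers $R$ and $\Delta$ do not depend on $j$, and Lemma 11 gives
$$\varepsilon_j=4\big(H(x^*,a^{\lceil2^{j/2}\rceil})/\Omega\big)^{1/4}+8\sqrt{R\,2^{-j}}\longrightarrow0.$$
For large $j$, every iterate of stage $j$ lies within $2\varepsilon_j\Delta$ of $x^*$. Hence $x^k\to x^*$.

*Step 2.* Divide the inequality of Lemma 10(a) for stage $j$ by $\sqrt{\sigma\Omega2^{-j}}$. Add over the stages with $2^j\le l$, stopping the last one at index $l$. Since $\sum_{2^j\le l}2^{j/2}\le(2+\sqrt2)\sqrt l$,
$$\sum_{k=1}^l\mu_k\langle g^k,x^k-\xi\rangle\le(2+\sqrt2)\,\frac{H(\xi,x^0)+2\Omega}{\sqrt{\sigma\Omega}}\sqrt l,\qquad\forall\xi\in X.\tag{16}$$
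The sequence $\{x^k\}$ is bounded by Step 1. Summing Lemma 8(b) and using (16) with $\xi=x^0$, we find constants $K_1,K_2>0$ with
$$\rho l\le K_1\sqrt l+K_2s_l.$$
Thus $\liminf s_l/l>0$. Since each $s_l$ is positive, $\inf s_l/l>0$. In particular $s_l\to\infty$, so the averages $z^l$ also converge to $x^*$. □

*Remark 13.* Compared with [1, Theorem 15], Theorem 12 needs neither a quadratic $H$ nor boundedness of $F$ and $\partial f$. For Bregman distances it also needs no boundary continuity. It gives convergence of the iterates as well as the averages, and it identifies the limit. These conclusions concern Algorithm 6, not the unmodified scheme (2).

We turn to the efficiency estimate.

**Definition 14.** For a nonempty set $U\subset X$ and $z\in X^\circ$, let
$$\gamma_U(z)=\sup\{\langle u,z-\xi\rangle+f(z)-f(\xi):\xi\in U\cap\operatorname{dom}f,\ u\in F(\xi)\},$$
and let $V_H(U)=\sup_{\xi\in U}H(\xi,x^0)$.

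The function $\gamma_X$ is the gap function of [1]. Restricting the test set, as in [7], makes the estimate useful on unbounded domains too.

**Theorem 15.** *Let Assumptions A and B hold, and let $V_H(U)<\infty$. The averages of Algorithm 6 satisfy*
$$\gamma_U(z^l)\le(2+\sqrt2)\,\frac{V_H(U)+2\Omega}{\sqrt{\sigma\Omega}}\cdot\frac{\sqrt l}{s_l},\qquad\forall l\ge1,\tag{17}$$
*and the right side is $O(l^{-1/2})$.*

*If $\|g^k\|_*\le M$ for all $k$, where $M\ge1$, then $\sqrt l/s_l\le M/\sqrt l$. If in addition $\Omega=V_H(U)/2>0$, then*
$$\gamma_U(z^l)\le10M\sqrt{\frac{V_H(U)}{\sigma l}},\qquad\forall l\ge1.\tag{18}$$

*Proof.* Let $\xi\in U\cap\operatorname{dom}f$ and $u\in F(\xi)$. Monotonicity and the subgradient inequality give
$$\langle u,x^k-\xi\rangle+f(x^k)-f(\xi)\le\langle g^k,x^k-\xi\rangle.$$
Average with weights $\mu_k/s_l$, use the convexity of $f$, and apply (16). This proves (17), and its order follows from Theorem 12. If $\|g^k\|_*\le M$, then $s_l\ge l/M$. Finally, $(2+\sqrt2)\,2\sqrt2<10$ gives (18). □

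*Remark 16.* The order in (18) is the best possible for a dimension-free first-order bound, already for $F=0$ and the Euclidean distance [6]. Convergence of the iterates therefore costs nothing in the order of the gap. The estimate concerns $z^l$. We claim no rate for $\gamma_U(x^k)$ or for $\|x^k-x^*\|$.

Finally, we show that (2) cannot have both properties, even in the Euclidean case.

**Proposition 17.** *Let $X=\mathbb R^3$, $d(x,y)=H(x,y)=\frac12|x-y|^2$, and $x^1=(1,0,1)$, and let $U$ be the closed unit ball about $x^1$. Fix $L>0$ and any positive sequence $\{\theta_k\}$. Consider (2) with $\lambda_k=\theta_k\mu_k$. As in [1], let $\mu_k>0$ follow any rule for which $\mu_k|u^k+v^k|\le L$, and for which $\inf\mu_k>0$ whenever $\{u^k\}$ and $\{v^k\}$ are bounded.*

*(a) If $\sum\theta_k^2=\infty$, there is a solvable problem, with $F$ linear and monotone and $f$ finite and convex, on which $|\bar z^l|\to\infty$.*

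*(b) If $\sum\theta_k^2<\infty$, there are numbers $c_l\to\infty$ with the following property. For each $l$, some run on a problem with $F=0$ and a convex $\sqrt2$-Lipschitz $f$ having a minimizer in $U$ satisfies $\gamma_U(\bar z^l)\ge c_l/\sqrt l$.*

*Proof.* Write $x=(\omega,\nu)\in\mathbb R^2\times\mathbb R$.

(a) Let $J$ be the rotation through $\pi/2$, and set
$$F(x)=(J\omega,0),\qquad f(x)=\tfrac12\big(\max\{|\omega|-\nu,0\}\big)^2.$$
The origin is a solution. Put $b_k=|\omega^k|$ and $\alpha_k=\max\{b_k-\nu_k,0\}$. By induction $b_k>0$, and
$$b_{k+1}^2=(b_k-\lambda_k\alpha_k)^2+\lambda_k^2b_k^2,\qquad\nu_{k+1}=\nu_k+\lambda_k\alpha_k,\qquad|u^k+v^k|^2=b_k^2+2\alpha_k^2.$$
Thus $\nu_k\ge1$, and both $\nu_k$ and $b_k+\nu_k$ are nondecreasing.

Suppose that $\{\nu_k\}$ is bounded. Then $\sum\lambda_k\alpha_k<\infty$, and $b_k$ has a limit $b\in[0,\infty]$. Each possibility leads to a contradiction.

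* If $b=0$, then eventually $\alpha_k=0$, so the positive sequence $b_k$ eventually increases.
* If $b=\infty$, then eventually $b_k\le2\alpha_k$. Hence $|x^{k+1}-x^k|\le\sqrt6\lambda_k\alpha_k$ for large $k$, and $\{x^k\}$ is bounded.
* If $0<b<\infty$, then $\{u^k\}$ and $\{v^k\}$ are bounded, so $\sum\lambda_k^2=\infty$. But $\lambda_k^2b_k^2\le b_{k+1}^2-b_k^2+2b_k\lambda_k\alpha_k$ gives $\sum\lambda_k^2<\infty$.

Therefore $\nu_k\to\infty$. Since $\alpha_k\le b_k$, we have $|x^{k+1}|\le(1+\sqrt3\lambda_k)|x^k|$, which forces $\sum\lambda_k=\infty$. Hence the last coordinate of $\bar z^l$ tends to infinity.

(b) By the Cauchy–Schwarz inequality applied to the tails, $\Theta_l:=\sum_{k\le l}\theta_k=o(\sqrt l)$. Put
$$\delta_l=\min\{1,(2L\Theta_l)^{-1}\},\qquad f(x)=\delta_l|\omega_1|+|\omega_2|.$$
The point $(0,0,1)\in U$ minimizes $f$. Always choose a subgradient whose second coordinate is $\pm1$. Then $\lambda_k\le L\theta_k$, so the first coordinates of $x^1,\dots,x^l$ are at least $1-\delta_lL\Theta_l\ge1/2$. Thus $\gamma_U(\bar z^l)\ge\delta_l/2$, and $c_l=\delta_l\sqrt l/2\to\infty$. □
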